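# The sharp threshold for maximum likelihood estimation in Walsh exponential families of fixed degree $q\ge3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $q\ge 3$ and consider the exponential family on $\{-1,1\}^k$ spanned by the Walsh functions of degree at most $q$. We prove that for i.i.d. uniform samples the existence of the maximum likelihood estimator has a sharp threshold as $k\to\infty$. We identify the threshold as $\binom kq$ divided by the statistical dimension, per point, of the tangent cone of the degree-$q$ moment polytope at the mean of a large fixed number of random vertices. Asymptotically it lies between $k^{q-1}/(2\,q!\log 2)$ and $k^{q-1}/(q!\,E_q^2)$, where $E_q$ is the ground state energy of the Ising $q$-spin glass.

**Key words:** maximum likelihood, Walsh functions, set of uniqueness, sharp threshold, statistical dimension.

**Mathematics Subject Classification (2020):** 62H17, 60D05, 82B44.

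## 1. Introduction and preliminaries

Log-linear models for binary data are among the basic exponential families of statistics. We study the model for $k$ binary variables with all interactions of order at most $q$, and ask how many observations are needed for the maximum likelihood estimator (MLE) to exist.

By a theorem of Barndorff-Nielsen [4, Theorem 9.13], MLE exists precisely when the sample mean of the sufficient statistic is interior to the marginal polytope. Fienberg and Rinaldo [11] and Wang, Rauh and Massam [23] study the face of this polytope determined by given data. For random data, Candès and Sur [9] locate a phase transition for logistic regression. Amelunxen, Lotz, McCoy and Tropp [1], see also [14], show that the statistical dimension decides whether uniformly rotated convex cones intersect. The scale $k^{q-1}$ appears in the work of Newman [17] and of Bovier and Niederhauser [8] on Hopfield networks with prescribed couplings of order $q$.

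Our starting point is the paper of Bogdan, Bosy and Skalski [6]. Using sets of uniqueness, they find the sharp thresholds for $q=1$ and $q=k$, and the order of the threshold when $k-q$ is fixed. They leave the other degrees open. Skalski and Stroiński [21] subsequently estimate the size of the smallest sets of uniqueness. We determine the sharp threshold for uniform samples and every fixed $q\ge3$.

Several tools are borrowed.

- Tree expansions of iterative algorithms come from Bayati, Lelarge and Montanari [5], Montanari and Wein [15], and Jones and Pesenti [12].
- Replacing orthonormal monomials by Gaussian variables is the method of Mossel, O'Donnell and Oleszkiewicz [16].
- Estimating the Hermite coefficients of Gibbs averages follows Chatterjee [10].
- We also use Stein kernels [18] and a splitting of variables as in Barak et al. [3].

Section 2 states the results. Section 3 treats a Gaussian problem with boundedly many observations, and Section 4 extends its solutions to a sample of size of order $k^{q-1}$. Sections 5 and 6 prove the existence and the non-existence of MLE. Auxiliary proofs are collected in Appendix A.

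### 1.1. Walsh families

Let $Q_k=\{-1,1\}^k$, $w_S(x)=\prod_{j\in S}x_j$ and $\mathcal B^k_q=\operatorname{Lin}\{w_S:|S|\le q\}$. The family $e(\mathcal B_q^k)$ consists of the densities proportional to $e^\phi$, $\phi\in\mathcal B_q^k$. Throughout, $q\ge3$ is fixed. We put
$$D=\binom kq,\qquad d=\frac Dk,\qquad v(x)=\frac{(w_S(x))_{|S|=q}}{\sqrt d},\qquad \tilde v(x)=\frac{(w_S(x))_{1\le |S|\le q}}{\sqrt d}.$$
Thus $|v(x)|^2=k$ and $d\asymp k^{q-1}\ge k^2$. Let $\mathcal P$ and $\tilde{\mathcal P}$ be the convex hulls of $v(Q_k)$ and $\tilde v(Q_k)$. A tilde on an object built from $v$ means that $\tilde v$ is used instead. Vectors in $\mathbf R^D$ are padded with zeros when needed.

By [6, Theorem 2.2], MLE exists if and only if no nonzero nonnegative $\phi\in\mathcal B_q^k$ vanishes on the sample. Equivalently, the sample mean of $\tilde v$ is interior to $\tilde{\mathcal P}$. For i.i.d. uniform $X_1,X_2,\ldots$ in $Q_k$, let $\nu_{\rm uniq}$ be the least $n$ such that MLE exists for $X_1,\dots,X_n$. It then exists for all larger $n$.

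Let $x^F$ denote $x$ with the coordinates in $F$ flipped. Put $a_j(x)=v(x)-v(x^{\{j\}})$ and $b_F(x)_S=4\lfloor |S\cap F|/2\rfloor\, v(x)_S$. Then
$$v(x)-v(x^F)=\sum_{j\in F}a_j(x)-b_F(x).\tag{1.1}$$
With $R(x,y)=\langle x,y\rangle/k$ and $i\ne j$, counting gives
$$\begin{gathered}|a_j(x)|^2=4q,\qquad \langle a_i(x),a_j(x)\rangle=\tfrac{4q(q-1)}{k-1},\qquad\langle a_j(x),v(x)\rangle=2q,\\ |b_F(x)|\le \tfrac{C|F|}{\sqrt k},\qquad |\langle b_F(x),v(y)\rangle|\le \tfrac{C|F|^2}k,\qquad \langle v(x),v(y)\rangle=kR(x,y)^q+O(1).\end{gathered}\tag{1.2}$$
A *sign change* $\epsilon\in Q_k$ multiplies points of $Q_k$ by $\epsilon$ and the coordinate $S$ of a vector by $w_S(\epsilon)$. We use this symmetry and the permutations of $\{1,\dots,k\}$ repeatedly.

### 1.2. Conventions and tools

We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. The vector $G\in\mathbf R^D$ is standard Gaussian, and the Ornstein–Uhlenbeck operator $T_\rho$ multiplies the Hermite component of order $j$ by $\rho^j$.

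We use the Efron–Stein inequality, the Gaussian Poincaré and logarithmic Sobolev inequalities [7], and the following facts.

- **(T1)** [19] A polynomial $f$ of degree $j$ in independent signs and Gaussian variables, with values in a Hilbert space, satisfies $\|f\|_p\le p^{j/2}\|f\|_2$ for $p\ge2$.
- **(T2)** [22] Let $Y_i$ be independent centered $n_1\times n_2$ matrices with $\|Y_i\|\le b$ and $\|\sum\mathbb EY_iY_i^\top\|,\|\sum\mathbb EY_i^\top Y_i\|\le s^2$. Then $\mathbb P(\|\sum Y_i\|\ge t)\le(n_1+n_2)e^{-t^2/(2s^2+bt)}$. For Rademacher and Gaussian series the bound holds with $b=0$.
- **(T3)** [20] For locally Lipschitz functions $f_1,\dots,f_n$ of a standard Gaussian vector and $p\geq 2$, we have $\|\max_i|f_i-\mathbb Ef_i|\|_p\le C\sqrt{p+\log n}\,\|\max_i|\nabla f_i|\|_p$.
- **(T4)** (Talagrand, see [7]) A random vector with relative entropy $H$ with respect to $G$ can be coupled with $G$ at mean square distance at most $2H$.

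Put $h=\lceil(\log\log k)^2\rceil$ and $M=2^h$. A quantity is *negligible* if it is $O(e^{-M^c})$ for some $c>0$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $Y\prec Y'$ if $|Y|\le M^{h^C}Y'$ w.o.p. Note that $M$ exceeds every power of $\log k$, while $M^{h^C}=k^{o(1)}$.

Apart from exponentials, which we treat explicitly, our random variables are dominated by polynomials of degree $O(h)$ with $L^2$ norm $k^{O(h)}$. By (T1), events of negligible probability may therefore be discarded in expectations, in conditional expectations, and when applying (T2) and (T3).

## 2. Main results

For $\omega=(x_1,\dots,x_L)\in Q_k^L$ let $v_\omega=L^{-1}\sum_lv(x_l)$ and
$$\mathcal T_\omega^K=K(\mathcal P-v_\omega),\qquad \mathcal T_\omega=\bigcup_{K>0}\mathcal T^K_\omega .$$
Thus $\mathcal T_\omega$ is the tangent cone of $\mathcal P$ at $v_\omega$. Its polar cone $\mathcal C_\omega$ consists of those $A\in\mathbf R^D$ for which every $x_l$ maximizes $\langle A,v(\cdot)\rangle$ on $Q_k$.

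Let $\Pi$ and $\Pi^K$ be the projections of $G$ onto $\mathcal T_\omega$ and $\mathcal T_\omega^K$. For uniform $\omega$ independent of $G$ we define
$$\delta=\mathbb E|\Pi|^2=\mathbb E\operatorname{dist}(G,\mathcal C_\omega)^2,\qquad \kappa_{k,L}=\frac{\delta}{Lk}.$$
So $\delta$ is the mean statistical dimension of $\mathcal T_\omega$.

**Theorem 2.1.** Fix $q\ge3$ and $\gamma\in(0,1/2)$, and let $k\to\infty$.

(a) For every fixed $L$, $\ \mathbb P\Big(\nu_{\rm uniq}\le(1+\gamma)\binom kq\big/(k\kappa_{k,L})\Big)\to1$.

(b) For every fixed $L\ge L_0(q,\gamma)$, $\ \mathbb P\Big(\nu_{\rm uniq}>(1-\gamma)\binom kq\big/(k\kappa_{k,L})\Big)\to1$.

The limit $E_q=\lim_k k^{-1}\mathbb E\max_y\langle G,v(y)\rangle>0$ exists and is given by the Parisi formula [2].

**Theorem 2.2.** For fixed $q\ge3$ and $L$ we have $E_q^2-o(1)\le\kappa_{k,L}\le2\log2+o(1)$.

Taking for $n_k$ a median of $\nu_{\rm uniq}$, we obtain the following.

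**Corollary 2.3.** For fixed $q\ge3$ and i.i.d. uniform samples, the existence of MLE for $e(\mathcal B_q^k)$ has a sharp threshold $n_k$, that is, $\nu_{\rm uniq}/n_k\to1$ in probability. Moreover,
$$\lim_{L\to\infty}\limsup_{k\to\infty}\Big|\frac{n_k\,k\,\kappa_{k,L}}{\binom kq}-1\Big|=0,\qquad \frac{1-o(1)}{2\,q!\log2}\le\frac{n_k}{k^{q-1}}\le\frac{1+o(1)}{q!\,E_q^2}.$$

**Example 2.4.** The numerical values $E_3\approx1.1504$ and $E_4\approx1.1674$ from [13] place $n_k$ between about $0.120k^2$ and $0.126k^2$ for $q=3$, and between about $0.0300k^3$ and $0.0306k^3$ for $q=4$.

**Remark 2.5.** We do not prove that $\kappa_{k,L}$ converges as $k\to\infty$, or that $L=1$ suffices in Theorem 2.1(b). The method does not cover $q=2$.

The idea of the proof is as follows. To make an observation $x$ a maximizer of a Gaussian polynomial, one adds a correction $\pi(x,G)$ of squared length about $\kappa_{k,L}k$. We solve the equation $A=\sum_{i\le n}\pi(X_i,A)$ approximately, by an expansion in trees, and show that $A$ can play the role of $G$. The expansion is governed by a branching process, which is subcritical when $n\kappa_{k,L}k<D$.

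## 3. The Gaussian problem

The *label* of a coordinate $j$ is $\omega(j)=(x_{1j},\dots,x_{Lj})\in Q_L$. We call $\omega$ *balanced* if every label occurs $2^{-L}k$ times, up to an error $k^{2/3}$. A uniform $\omega$ is balanced w.o.p. After a permutation, any two balanced tuples differ in $O(k^{2/3})$ labels, so the vectors $v_\omega$ differ by $o(\sqrt k)$.

Fix $K,\beta>0$, $r\in\mathbf N$ and $\rho\in(0,1)$. On $Q_k^r$ we consider
$$u=K\Big(\frac1r\sum_{i=1}^r v(y_i)-v_\omega\Big),\qquad \mu\propto\exp\beta\big(\langle G,u\rangle-|u|^2/2\big),\qquad W=T_\rho\,\mu(\tilde u),\tag{3.1}$$
where $\mu(\cdot)$ is the mean under the probability measure $\mu$. We allow $L=0$, with $v_\omega=0$.

**Lemma 3.1.** The Hermite coefficients of order $j$ of each coordinate of $\mu(\tilde u)$ are at most $(C(j+1))^{C(j+1)}d^{-(j+1)/2}$ in absolute value. Moreover, with $\lambda=\mathbb E\langle G,W\rangle/D$,
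$$\mathbb E|\mathbb E_\omega W-\lambda G|^2=o(k/d),\qquad \sum_{|S|=2}\mathbb E(\mathbb E_\omega W_S)^2=O(1/d).$$

*Proof.* Let $H$ be a multiset of $j$ sets of size $q$. The corresponding coefficient of $\mu(\tilde u_S)$ is bounded by $\mathbb E|\partial_H\mu(\tilde u_S)|$. The derivative is $\beta^j$ times a joint cumulant of $j+1$ variables bounded by $2K/\sqrt d$. This gives the first claim.

After averaging over $\omega$, sign changes show that the coefficient vanishes unless $S$ and $H$ together cover every vertex an even number of times. They then cover at most $(|S|+qj)/2$ vertices. Hence order $0$ vanishes, order $1$ equals $\lambda G$, and the part of $\mathbb E_\omega W$ of order $j\geq 2$ with $|S|=p$ has squared norm at most
$$(Cj)^{Cj}\,d^{-1}k^{p/2-j(q/2-1)}.$$
We sum this over $2\le j\le\log^2k$, using $q\ge3$. The higher orders contribute at most $Ck\rho^{\log^2k}$. ∎

For fixed $\omega$ put $\Psi(K)=\mathbb E_G\max_{u\in\mathcal T^K_\omega}(2\langle G,u\rangle-|u|^2)$. The derivative of $\Pi^K$ is almost everywhere an orthogonal projection, and $\langle G-\Pi^K,\Pi^K\rangle\ge0$. Integration by parts and strong concavity thus give
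$$\begin{gathered}\mathbb E_G|\Pi^K|^2\le\mathbb E_G\langle G,\Pi^K\rangle=\mathbb E_G|\nabla\Pi^K|^2\le\Psi(K),\\ \mathbb E_G|\Pi-\Pi^K|^2\le\mathbb E_G|\Pi|^2-\Psi(K).\end{gathered}\tag{3.2}$$

**Lemma 3.2.** Uniformly over balanced $\omega$:

(a) $\Psi(K)\le 2Lk\log2+o(k)$ for every fixed $K$;

(b) for every $\varepsilon>0$ there is $K$ such that $\mathbb E_G|\Pi|^2\le\Psi(K)+\varepsilon k$ for large $k$.

*Proof.* Part (b) is proved in Appendix A.1. For (a), let $\mu_0\propto e^{\beta\langle G,v(y)\rangle}$, which is (3.1) with $L=0$ and $K=r=1$. Put $p=T_\rho\mu_0(v)\in\mathcal P$. Then
$$\mathbb E\max_y\langle G,v(y)\rangle-\mathbb E\langle G,p\rangle\le C(1-\rho+1/\beta)k.\tag{3.3}$$
Given $G$, draw $x_1,\dots,x_L$ independently from $T_\rho\mu_0$. By Lemma 3.1, $\mathbb E|T_\rho\mu_0(w_S)|\le C/k$ for $|S|=2$. So $\sum_j\chi(\omega(j))$ has second moment $O(k)$ for every nonconstant character $\chi$ of $Q_L$, and $\omega$ is balanced with probability $1-o(1)$.

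The mutual information of $G$ and $\omega$ is at most $Lk\log2$. By (T4) there is a standard Gaussian $G'$, independent of $\omega$, with $\mathbb E|G-G'|^2\le2Lk\log2$. For $u\in\mathcal T^K_\omega$,
$$2\langle G',u\rangle-|u|^2\le|G-G'|^2+2K\max_y\langle G,v(y)-v_\omega\rangle.$$
Since $\Psi(K)$ is nonnegative and varies by $o(k)$ over balanced $\omega$, part (a) follows from (3.3) by letting $\rho\to1$ and $\beta\to\infty$. ∎

*Proof of Theorem 2.2.* The upper bound follows from Lemma 3.2. For the lower bound take $p$ as above and $\omega$ uniform. Then $\mathbb E|p|^2=o(k)$ by Lemma 3.1, and $\mathbb E|v_\omega|^2=k/L$. Insert $u=LE_q(p-v_\omega)\in\mathcal T_\omega$ into $|\Pi|^2\ge2\langle G,u\rangle-|u|^2$ and use (3.3). ∎

### 3.1. Forest polynomials

A *hypertree* is a connected hypergraph with $j$ edges of size $q$ and $1+(q-1)j$ vertices. If one edge is the root, then every other edge has one *upper* vertex, nearest to the root, and $q-1$ *lower* vertices. A *leaf* is a vertex lying in exactly one edge.

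A *forest polynomial* is a map $\pi(\omega,A)\in\mathbf R^D$ which commutes with sign changes and has the form
$$\pi(\omega,A)_S=\sum_H d^{-(|H|+1)/2}f(S,H,\omega)\prod_{e\in H}A_e .$$
Here $H$ runs over the sets of non-root edges of hypertrees with root $S$. The coefficient $f$ depends only on $k$ and on the isomorphism class of the rooted labelled hypertree. Both $|H|$ and $|f|$ are bounded uniformly in $k$.

We expand $f$ in products of characters of the labels. The sign symmetry gives the *parity rule*: the degree of the character at a vertex has the parity of the number of edges containing that vertex. In particular, leaves carry nonconstant characters, so $\mathbb E_\omega\pi=0$.

**Lemma 3.3.** Fix $L$ and $\varepsilon>0$. There are $K$, a forest polynomial $\pi^0$ and a map $W(\omega,G)\in\tilde{\mathcal T}^K_\omega$ such that, for large $k$,
$$\begin{gathered}\mathbb E|\pi^0-\Pi|^2\le\varepsilon k,\qquad \mathbb E|\pi^0|^2\le\delta+\varepsilon k,\qquad\mathbb E|\nabla\pi^0|^2\le\delta+\varepsilon k,\\ \mathbb E|W-\Pi|^2\le\varepsilon k,\qquad \mathbb E|\mathbb E_\omega W-\delta G/D|^2\le\varepsilon k/d.\end{gathered}$$

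*Proof.* By Lemma 3.2 and (3.2) it suffices to approximate $\Pi^K$ for a large $K$. Sample $r$ points from a measure representing $\Pi^K$, and use the Gibbs variational principle. This shows that in (3.1) the vector $\mu(u)$ maximizes $2\langle G,\cdot\rangle-|\cdot|^2$ on $\mathcal T_\omega^K$ up to $(K^2/r+2r/\beta)k$.

For suitable $r$ and $\beta$, both $|\mu(u)-\Pi^K|^2$ and $|\langle G,\mu(u)-\Pi^K\rangle|$ are therefore arbitrarily small multiples of $k$. Also $\mathbb E|T_\rho\Pi^K-\Pi^K|^2\le C(1-\rho)k$ by (3.2), and the coordinates of $W$ with $|S|<q$ have total norm $O(1)$. The claims about $W$ follow from Lemma 3.1 and (3.2).

Now fix a balanced $\omega^0$ minimizing $\mathbb E_G|\Pi|^2$, and expand its $\Pi^K$ in Hermite polynomials. The terms are indexed by pairs $(S,H)$, and their coefficients depend only on the labelled isomorphism class. We discard three sets of terms.

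1. The orders above $j_0$ have squared norm at most $Ck/j_0$, by (3.2).

2. A connected pair of order $j\le j_0$ which is not a hypertree has at most $(q-1)(j+1)$ vertices. By Lemma 3.1 such terms have total squared norm $O(1)$ in $\mu(u)$. Hence they have squared norm $o(k)$ in $\Pi^K$.

3. Consider a disconnected class with $p$ vertices and coefficient $c$. Assign to its vertices disjoint sets of $\asymp k$ coordinates with the right labels. Let $Y_0\in\mathbf R^D$ be the sum of the Hermite terms over all resulting embeddings of the component of $S$. Let $Y_1\in\mathbf R$ be the analogous sum for the union of the other components. These depend on disjoint sets of variables, and $\mathbb EY_1=0$. Since $\Pi^K$ is $1$-Lipschitz, the Poincaré inequality in the variables of $Y_1$ gives
$$|c|k^p\asymp|\mathbb E\langle\Pi^K,Y_0\rangle Y_1|\le\|Y_0\|_2\|Y_1\|_2\le Ck^{p/2}.$$
So the class has squared norm $O(1)$.

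The remaining coefficients define $\pi^0$ for all $\omega$. At $\omega^0$ the required bounds follow from (3.2). Changing $O(k^{2/3})$ labels changes $\Pi^K$, $\pi^0$ and $\nabla\pi^0$ by $o(\sqrt k)$ in $L^2$, so the bounds hold for all balanced $\omega$. Finally, we average $\pi^0$ over sign changes and over permutations of $x_1,\dots,x_L$. ∎

The next lemma, proved in Appendix A.2, provides a correction that depends on a single observation.

**Lemma 3.4.** Fix $\varepsilon>0$, $r\in\mathbf N$ and $L\ge L_0(q,\varepsilon,r)$. Every sequence $k\to\infty$ has a subsequence along which there is a forest polynomial $\pi^*(x,G)$, $x\in Q_k$, such that:

(a) $\mathbb E|\pi^*|^2$ and $\mathbb E|\nabla\pi^*|^2$ are at most $(\kappa_{k,L}+\varepsilon)k$;

(b) for every balanced $(x_1,\dots,x_p)$ with $p\le r$,
$$\mathbb E\max_y\Big\langle G+\sum_{l\le p}\pi^*(x_l,G),\ v(y)-v(x_1)\Big\rangle\le\varepsilon k;$$

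(c) for each $x$ and $j$, w.o.p. $\langle G+\pi^*(x,G),a_j(x)\rangle\ge-k^{-1/4}$.

## 4. A self-consistent tensor

Let $\omega_1,\dots,\omega_N$ be independent and uniform in $Q_k^L$, where $N\asymp d$ is a multiple of $M$. We call them *sources*. Let $\pi$ be a forest polynomial such that, for a fixed $c>0$,
$$N\,\mathbb E|\pi(\omega,G)|^2=D,\qquad N\,\mathbb E|\nabla\pi(\omega,G)|^2\le(1-c)D.\tag{4.1}$$
Split the sources into $M$ equal *groups*, and split $\{1,\dots,k\}$ into $M$ nearly equal *colours*. Any $q$ distinct colours determine a block of coordinates of $\mathbf R^D$, which we identify with a tensor product.

A *type* $\tau$ is defined recursively. It consists of:

- a group $\mathfrak g(\tau)$;
- a *top*, which is a rooted hypertree of a size allowed in $\pi$, whose vertices are distinct colours $\mathfrak c$ carrying characters $\chi_{\mathfrak c}$ that obey the parity rule;
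- for each non-root edge $e$ of the top, a type $\tau_e$ with root edge $e$, called a *child*.

The *subtypes* of $\tau$ are $\tau$, its children, their children, and so on. We require that their number $|\tau|$ be at most $h$ and that their groups be distinct. No colour may be used twice, except through the identification of $e$ with the root of $\tau_e$. There are $M^{O(h)}$ types.

Given tensors $A^e$ on the non-root edges of a top, define *messages* from the leaves upwards:
$$m_{\mathfrak c}(j)=\chi_{\mathfrak c}(\omega(j))\prod_e\Big(A^e\bigotimes_{\mathfrak c'\in e\setminus\{\mathfrak c\}}\frac{m_{\mathfrak c'}}{\sqrt{|\mathfrak c'|}}\Big)(j),\qquad j\in\mathfrak c.$$
The product is over the edges with upper vertex $\mathfrak c$. Let $U^\tau(\omega)$ be the tensor product of the $q$ root messages. Recursively, with $A^e=A^{\tau_e}$, we put
$$A^\tau=\sqrt{M/N}\sum_{i\in\mathfrak g(\tau)}\xi_i^\tau .$$
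Each source $i$ is of one of three kinds.

- It is *real* if $\xi_i^\tau=U^\tau(\omega_i)$.
- It is *linearized* if, in all the $U^\tau(\omega_i)$, the distinct characters of $\omega_i$ are replaced by independent standard Gaussian variables.
- It is *isotropic* if the $\xi_i^\tau$ are independent standard Gaussian tensors.

Any assignment of kinds is called a *hybrid*.

The terms of $\pi(\omega,A)$ whose vertices have distinct colours form a combination $\sum\hat\pi(\mathrm{top})U^{\rm top}$, evaluated at the blocks of $A$. Define
$$c_\tau=\sqrt{N/M}\,\hat\pi(\text{top of }\tau)\prod_ec_{\tau_e},\qquad A=\sum_\tau c_\tau A^\tau,\qquad \pi_{\mathfrak g}(\omega)=\sqrt{M/N}\sum_{\mathfrak g(\tau)=\mathfrak g}c_\tau U^\tau(\omega).$$
The function $\pi_{\mathfrak g}$ does not depend on the sources in $\mathfrak g$. If all sources are real, then $A=\sum_i\pi_{\mathfrak g(i)}(\omega_i)$, where $\mathfrak g(i)$ is the group of $i$. We call a uniform $\omega$ *fresh* if it is independent of the hybrid.

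**Lemma 4.1.** Let all sources be isotropic. There is a standard Gaussian $G$ such that $A$ and $G-A$ have independent centered Gaussian entries and, for each $j$ and $\mathfrak g$ and a fresh $\omega$,
$$\sum_{S\ni j}\mathbb E(G-A)_S^2\le M^{-c}d,\qquad\sum_{S\ni j}\mathbb E\big(\pi(\omega,G)-\pi_{\mathfrak g}(\omega)\big)_S^2\le M^{-c}.$$

*Proof.* By (4.1), the squared coefficients of the monomials of $\sqrt N\pi(\omega,G)_S$ form a probability distribution. Let an individual located at $S$ choose a monomial from this distribution and a uniform group. Its children are located at the non-root edges of the monomial.

The offspring number is bounded and, by (4.1), has mean at most $1-c$. So the population exceeds $h$ with probability at most $e^{-c'h}$. If $S$ has $q$ distinct colours, then a group or a colour is repeated among the first $h$ individuals with probability $O(h^2/M)$.

Now $c_\tau^2$ is exactly the probability that the process has type $\tau$. Hence $1-M^{-c}\le\mathbb EA_S^2\le1$ for such $S$. The other sets form a fraction $O(1/M)$ of those containing $j$. Adding independent Gaussian noise to $A$ gives $G$.

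Finally, expand $\pi(\omega,G)_S$ in the characters of $\omega$, the entries of the $A^\tau$ and the noise. Then $\pi_{\mathfrak g}(\omega)_S$ is the sum of a subset of these orthogonal monomials, and its variance is $\mathbb EA_S^2/N$. ∎

A *flattening* of a tensor is a matrix obtained by splitting its indices into two nonempty sets. For a subtype $\sigma$ of $\tau$, the tensor $A^\tau$ is affine in $A^\sigma$, and we denote the derivative by $\mathcal J^{\tau\sigma}$.

**Lemma 4.2.** The following hold in every hybrid.

(a) All flattenings of $A^\tau$ have norm $\prec\sqrt d$. For fresh $\omega$, each message has entries $\prec1$ and equals $J\zeta$, where $\zeta$ is the vector of signs at a leaf, $J$ is independent of $\zeta$, and $\|J\|\prec1$. Moreover,
$$\mathcal H:=\partial U^\tau/\partial A^e=d^{-1/2}J\otimes\mathbf m\mathbf n^\top,\qquad\|J\|\prec1,\tag{4.2}$$
where $\mathbf m$ and $\mathbf n$ are tensor products of $q-1$ messages. Given the children, $J$ and the factors of $\mathbf m$ and $\mathbf n$ are independent.

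(b) We have $\|\mathcal J^{\tau\sigma}\|\prec1$. Let $\pi_l=\pi_{\mathfrak g_l}(\omega_l')$ for $O(d)$ independent fresh $\omega'_l$. Then $\|\sum_l\pi_l\pi_l^\top\|\prec k$. For each source $s$, the list $\mathbf V$ consisting of $A$, the $A^\tau$, the $\pi_l$ and $\sum_l\pi_l$ satisfies
$$\mathbf V=\mathbf V^0+\mathcal L\xi_s,\qquad\|\mathcal L\|\prec d^{-1/2},\tag{4.3}$$
where $\xi_s=(\xi_s^\sigma)_{\mathfrak g(\sigma)=\mathfrak g(s)}$, and $\mathbf V^0$ and $\mathcal L$ do not depend on the source $s$.

(c) Let $s$ be real and let $\mathbf u$ be independent of $\omega_s$. On an event of overwhelming probability not depending on $\mathbf u$, the inequality $|\langle\mathbf u,\mathcal L\xi_s\rangle|>z|\mathbf u|/\sqrt d$ has probability at most $k^{o(1)}\exp(-k^{-o(1)}z^{2/q})$, for all $z>0$.

(d) Let $\sigma\neq\tau$ be a subtype of $\tau$. Let a vector $V$ and a finite set $\mathcal U$ of unit vectors be independent of the group $\mathfrak g(\tau)$. Then
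$$\max_{u\in\mathcal U}|\langle u,\mathcal J^{\tau\sigma}V\rangle|\prec|V|\sqrt{\log(2|\mathcal U|)/d}.$$
If that group is linearized, then given the other groups $\langle u,\mathcal J^{\tau\sigma}V\rangle$ is centered Gaussian, with variance $\prec|u|^2|V|^2/d$ simultaneously for all $u$ and $V$.

*Proof.* (a) Suppose that the children satisfy the flattening bound, and proceed from the leaves of the top. Contract one index of a tensor with a message $J\zeta$. Each flattening of the result is a Rademacher series whose variance parameters are bounded by flattenings of the original tensor. By (T2), contracting $A^e/\sqrt d$ with $q-2$ lower messages thus gives a matrix of norm $\prec1$. By (T1), contracting it with all $q-1$ of them gives entries $\prec1$.

Along any path in the top, a message is transformed by such matrices and by bounded diagonal matrices. This proves the claims about messages and (4.2). Independence holds because distinct colours are disjoint. In particular, a product of $p$ independent messages is centered, has length $\prec k^{p/2}$, and has covariance of norm $\prec1$.

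Now (T2), applied conditionally on the children, gives the flattening bound for $A^\tau$. Linearized sources give Gaussian series with the same variance parameters as real ones, and isotropic sources give Gaussian matrices. Each step of this induction loses a factor $M^C$ and is homogeneous of degree one in each child. The total loss is therefore $M^{O(h)}$.

(b) By (4.2), $\mathcal H$ is centered, $\|\mathcal H\|\prec\sqrt d$, and $\mathbb E_\omega\mathcal H\mathcal H^\top$ and $\mathbb E_\omega\mathcal H^\top\mathcal H$ have norm $\prec1$. For $O(d)$ independent copies, (T2) gives
$$\Big\|\sum\mathcal H_l\Big\|\prec\sqrt d,\qquad\Big\|\sum\mathcal H_l^\top\mathcal H_l\Big\|\prec d,\qquad\Big\|\sum U_lU_l^\top\Big\|\prec D.$$
The first bound also holds for linearized copies. The claims follow from the chain rule, since a group occurs at most once in a type.

(c) Each $\xi_s^\sigma$ equals $(J_1\otimes\dots\otimes J_q)(\zeta_1\otimes\dots\otimes\zeta_q)$. Condition on the matrices and apply (T1) in degree $q$.

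(d) By (b) we may assume that $\sigma$ is a child of $\tau$. The Gaussian claim follows from
$$\mathbb E_\omega\langle u,\mathcal HV\rangle^2\prec|u|^2|V|^2/d,\tag{4.4}$$
which is a consequence of (4.2). For the real sources write $\mathbf m_i=J'_i\zeta_i\otimes\mathbf m_i'$ and $z_i=d^{-1}(J_iV\mathbf n_i)\otimes\mathbf m'_i$. By (T2), $\|\sum z_iz_i^\top\|\prec|V|^2/d$. Hoeffding's inequality in the signs $\zeta_i$ and a union bound finish the proof. ∎

For types $\sigma,\tau$ with the same group, put $\Gamma^{\sigma\tau}=\mathbb E_\omega U^\sigma U^{\tau\top}$ and $\Upsilon^{\sigma\tau}=\Gamma^{\sigma\tau}-\mathbf 1_{\sigma=\tau}I$. Thus $\Upsilon$ is the difference between the covariances of a real and an isotropic source.

**Lemma 4.3.** In every hybrid, $\mathbb E|\Upsilon^{\sigma\tau}|^2\prec k^2$. If all sources are linearized, then $\sup_z|\Upsilon^{\sigma\tau}z|\prec k^{-1/2}$, where $z$ runs over the unit product vectors $z_1\otimes\dots\otimes z_q$.

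*Proof.* We use the inequality $|\mathbb EYY'^\top|^2\le\|\mathbb EYY^\top\|\,\mathbb E|Y'|^2$. A source $s$ affects at most one child of $\sigma$ and one child of $\tau$. By (4.3), its contributions $V$ and $V'$ have covariance $\prec1/d$ and squared length $\prec k$. Its contribution to $\Gamma^{\sigma\tau}$ consists of $\mathbb E_\omega\mathcal HV\,U^{\tau\top}$, a symmetric term, and $\mathbb E_\omega\mathcal HV(\mathcal H'V')^\top$. Here $U^\tau$ is computed without $s$.

By (4.2), $\mathcal H$, viewed as a vector, has covariance $\prec k/d$. So the first two terms have mean square norm $\prec d^{-1}(k/d)D=k^2/d$. Likewise $\mathcal HV$ has covariance $\prec k/d$ and $\mathbb E_\omega|\mathcal H'V'|^2\prec k$, which gives the same bound for the third term. By the Efron–Stein inequality, $\mathbb E|\Gamma^{\sigma\tau}-\mathbb E\Gamma^{\sigma\tau}|^2\prec k^2$.

Sign changes and permutations within colours show that $\mathbb E\Upsilon^{\sigma\tau}$ is zero if the root edges differ, and scalar otherwise. It vanishes when all sources are isotropic. Changing the kind of one source changes its trace by $\prec d^{-1}\sqrt D\,\mathbb E|\Upsilon^{\sigma'\tau'}|$, where $\sigma'$ and $\tau'$ are the proper subtypes with the group of that source. If either is missing, there is no change. By induction on the size, the trace is $\prec k\sqrt D$, so $|\mathbb E\Upsilon^{\sigma\tau}|\prec k$. The induction has at most $h$ steps, each losing the same factor $M^{h^C}$. This proves the first claim.

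By the same symmetries $\mathbb E\Upsilon^\top\Upsilon$ is scalar. Hence $\mathbb E|\Upsilon z|^2\prec k^2/D\le C/k$ for a fixed unit $z$. If all sources are linearized, then by (4.3) the derivative of each child in the underlying Gaussian variables has norm $\prec1$. By (4.4), the gradient of $|\Upsilon z|$ is then $\prec d^{-1/2}$, uniformly in $z$. Apply (T3) to a net of $e^{O(k)}$ product vectors. ∎

## 5. Existence of MLE

We first compare real sources with isotropic ones.

**Lemma 5.1.** Let $\mathbf V$ be the image of the list in Lemma 4.2(b) under an affine map with bounded linear part. Let $\mathcal Z$ be a Minkowski sum of $N$ polytopes, each spanned by $2^k$ points of length $O(\sqrt k)$. The map and $\mathcal Z$ may depend on the fresh points only. Then
$$\mathbb E_{\rm real}\operatorname{dist}(\mathbf V,\mathcal Z)^2\le\mathbb E_{\rm isotropic}\operatorname{dist}(\mathbf V,\mathcal Z)^2+o(D).$$

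*Proof.* Let $\mu_l$ range over probability measures on the points $z$ spanning the $l$-th polytope, and let $\mu_l^0$ be uniform. Define
$$\begin{aligned}\Phi(\mathbf V)&=\min_{(\mu_l)}\Big[\tfrac12\big|\mathbf V-\sum_l\mu_l(z)\big|^2+\tfrac1M\sum_l\mathrm{KL}(\mu_l\|\mu_l^0)\Big]\\&=\max_y\Big[\langle y,\mathbf V\rangle-\tfrac12|y|^2-\tfrac1M\sum_l\log\mu_l^0\big(e^{M\langle y,z\rangle}\big)\Big].\end{aligned}$$
This differs from $\frac12\operatorname{dist}(\mathbf V,\mathcal Z)^2$ by at most $Nk/M=o(D)$.

We change one source at a time. Write $\mathbf V=\mathbf V^0+\Delta$ as in (4.3), so that $|\Delta|^2\prec k$. Let $y$ and $\mu_l\propto e^{M\langle y,z\rangle}$ be optimal at $\mathbf V^0$, and put
$$\mathcal R=\Big(I+M\sum_l\operatorname{Cov}\mu_l\Big)^{-1},\qquad f_l(z)=M\langle\mathcal R\Delta,z-\mu_l(z)\rangle,$$
$$\mathcal Q(\Delta)=\Phi(\mathbf V^0)+\langle y,\Delta\rangle+\tfrac12\langle\Delta,\mathcal R\Delta\rangle.$$
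For each $z$ we have $f_l(z)\prec k^{-1/2}$. Moreover,
$$\sum_l\mu_l(zf_l)=(I-\mathcal R)\Delta,\qquad \frac1M\sum_l\mu_l(f_l^2)=\langle\mathcal R\Delta,(I-\mathcal R)\Delta\rangle.$$

If the source is real, test the minimum with $(1+f_l^*)\mu_l$, where $f_l^*$ is $f_l\mathbf 1_{|f_l|\le k^{-1/4}}$ recentered. The truncation has a negligible effect in expectation. Expanding the entropy and using the two identities gives
$$\mathbb E\Phi(\mathbf V^0+\Delta)\le\mathbb E\mathcal Q(\Delta)+k^{3/4+o(1)}.$$
If the source is isotropic, test the maximum with $y+\mathcal R\Delta$. Now $f_l(z)$ is conditionally Gaussian, and $\log\mu_l(e^{f_l})\le\mu_l(e^{f_l}-1)$. This gives
$$\mathbb E\Phi(\mathbf V^0+\Delta)\ge\mathbb E\mathcal Q(\Delta)-k^{3/4+o(1)}.$$
By Lemma 4.3, the two values of $\mathbb E\mathcal Q$ differ by
$$\tfrac12\mathbb E\operatorname{tr}(\mathcal L^\top\mathcal R\mathcal L\Upsilon)\prec k\sqrt D/d\le C\sqrt k.$$
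Summing over the $N$ sources gives an error $o(D)$. ∎

The following lemma, proved in Appendix A.3, turns approximate membership in the polytope into exact membership.

**Lemma 5.2.** Let $\hat v$ be the mean of $\tilde v$ over $n\asymp d$ independent uniform points. Let $0<s_0<s_1=O(d)$ and fix $\varepsilon\in(0,1/4)$. If $\mathbb E\operatorname{dist}(s_1\hat v,s_0\tilde{\mathcal P})^2\le\varepsilon D$, then for large $k$
$$\mathbb P(\hat v\notin\operatorname{int}\tilde{\mathcal P})\le C_q\sqrt\varepsilon\,d/(s_1-s_0).$$

*Proof of Theorem 2.1(a).* Let $N$ be the largest multiple of $M$ below $(1+\gamma)D/\delta$, and put $\alpha=N\delta/D$. Split a sample of size $NL$ into $N$ sources. Fix $\rho<1$ with $\rho^2(1+\gamma)>1$. Take $K$, $\pi^0$ and $W$ from Lemma 3.3 with a small $\varepsilon$. The constants $c$ and $C$ below do not depend on $\varepsilon$ or $K$.

Put $\pi=(\theta v_\omega-\pi^0)/(\rho\alpha)$. Since $\rho^2\alpha>1+c$, there is $\theta\in[c,C]$ for which (4.1) holds. Let $\pi^0_{\mathfrak g}=\theta v_\omega-\rho\alpha\pi_{\mathfrak g}$.

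Fix a group $\mathfrak g$ and fresh $\omega_1',\dots,\omega_N'$. Consider
$$\mathbf V=\Big(\alpha A+\sum_l\pi^0_{\mathfrak g}(\omega_l'),\ \big(\pi^0_{\mathfrak g}(\omega'_l)\big)_l\Big),\qquad\mathcal Z=\Big\{\Big(\sum_lu_l,\ (u_l)_l\Big):u_l\in\tilde{\mathcal T}^K_{\omega_l'}\Big\}.$$
For isotropic sources, the choice $u_l=W(\omega_l',G)$ gives $\mathbb E\operatorname{dist}(\mathbf V,\mathcal Z)^2\le C\varepsilon D$, by Lemmas 3.3 and 4.1. By Lemma 5.1 the same holds for real sources, which we use from now on. That lemma with $\mathcal Z=\{0\}$ also gives $\mathbb E|A|^2\le2D$.

Let $(u_l)$ be optimal. Let $W_{\mathfrak g}(\omega)\in\tilde{\mathcal T}^K_\omega$ be the conditional mean of $u_1$ given $\omega'_1=\omega$ and the sources outside $\mathfrak g$. By symmetry and Jensen's inequality,
$$\mathbb E|W_{\mathfrak g}-\pi^0_{\mathfrak g}|^2\le C\varepsilon k,\qquad\mathbb E|N\mathbb E_\omega W_{\mathfrak g}-\alpha\mathbb E_{\mathfrak g}A|^2\le C\varepsilon D,\tag{5.1}$$
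where $\mathbb E_{\mathfrak g}$ integrates out the group $\mathfrak g$.

Let $T$ be the averaging operator which resamples each source independently with probability $1-\rho$. The tensor $A^\tau$ has pure order $|\tau|$ in the Hoeffding decomposition, so $TA^\tau=\rho^{|\tau|}A^\tau$. Write $W_{\mathfrak g}=\pi^0_{\mathfrak g}+\mathbb E_\omega W_{\mathfrak g}+e_{\mathfrak g}$, where $\mathbb E_\omega e_{\mathfrak g}=0$. We compute the three corresponding parts of
$$Y=\sum_i(TW_{\mathfrak g(i)})(\omega_i)\in KN(\tilde{\mathcal P}-\hat v).$$

- Since $TU^\tau=\rho^{|\tau|-1}U^\tau$, the first part is exactly $\theta\sum_iv_{\omega_i}-\alpha TA$.
- The mean of $\mathbb E_{\mathfrak g}A^\tau$ over $\mathfrak g$ is $(1-|\tau|/M)A^\tau$. By (5.1), the second part is $\alpha TA$ up to a mean square error $C\varepsilon D$.
- In the third part, a Hoeffding component of order $b$ receives contributions from at most $b$ indices $i$. So this part has mean square at most $\max_b(b\rho^{2b-2})\,C\varepsilon D$.

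The terms $\alpha TA$ cancel, and $\mathbb E|\sum_iv_{\omega_i}-N\hat v|^2=O(d)$. Therefore
$$\mathbb E\operatorname{dist}\big((K+\theta)N\hat v,\ KN\tilde{\mathcal P}\big)^2\le C\varepsilon D.$$
By Lemma 5.2, MLE fails to exist with probability at most $C\sqrt\varepsilon$ for large $k$. Since $\varepsilon$ is arbitrary, the proof is complete. ∎

## 6. Non-existence of MLE

Let $N$ be the least multiple of $M$ above $(1-\gamma)d/\kappa_{k,L}$. The sources are now the single points $X_1,\dots,X_N$. It suffices to argue along subsequences, so we take $\pi^*$ from Lemma 3.4. The parameters $r$ and $\varepsilon$ are chosen below.

For small $\varepsilon$ there is $\theta$ such that $\pi=\pi^*+\theta v$ satisfies (4.1). Here $c\le\theta\le C$, with constants depending only on $q$ and $\gamma$. We write $\pi_l=\pi_{\mathfrak g(l)}(X_l)$. If the source $l$ is not real, then $X_l$ is fresh.

Let $\eta>0$ be small. We say that $y$ is *far* from $x$ if $R(x,y)^q\le(1-2\eta)^q$. For a fixed $j$, consider the families
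$$\begin{gathered}\mathcal U_1=\{-a_j(X_1)\},\qquad\mathcal U_2=\{k\,b_F(X_1)/|F|:1\le|F|\le\eta k\},\\ \mathcal U_3=\{v(y)-v(X_1):y\text{ is far from every }X_i\}.\end{gathered}$$

Making a source real can change $\langle A,u\rangle$ by a quantity of order $k$. We account for such changes in advance. Put $t=k^{0.99}$ and
$$H(u,I)=\langle A+\pi_1,u\rangle+\sum_{l\in I}\Big[\Big(1+\frac1M\Big)\langle\pi_l,u\rangle-\frac tM\Big].\tag{6.1}$$
Here $I$ runs over the sets of at most $k^{0.03}$ non-real sources other than $1$. For $\mathcal U_1$ we allow only $I=\emptyset$.

### 6.1. Isotropic sources

**Lemma 6.1.** One can choose $\eta$, $r$ and $\varepsilon$, depending only on $q$ and $\gamma$, with the following property. If all sources are isotropic, then w.o.p. the maxima of $H$ for $\mathcal U_1$, $\mathcal U_2$ and $\mathcal U_3$ are at most $-5\theta$, $\theta k$ and $-\theta\eta k$, respectively.

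*Proof.* The differences in Lemma 4.1 are polynomials of bounded degree. By (T1), w.o.p. $|\pi_l-\pi(X_l,G)|=o(\sqrt k)$, and replacing $A+\pi_1$ by $G+\pi(X_1,G)$ changes its product with $a_j(X_1)$ by $o(1)$. Lemma 3.4(c) and (1.2) give the claim for $\mathcal U_1$.

By (4.2), the derivative of $\pi_l$ in the Gaussian tensors has norm $\prec1$. By sign symmetry this holds for each fixed value of $X_l$. Hence, by (T3), a $1$-Lipschitz function of $G$ and of boundedly many $\pi(X_l,G)$ is w.o.p. within $o(\sqrt k)$ of its mean given the sample. In particular $|\pi_l|\le C\sqrt k$. In this proof $C$ depends only on $q$ and $\gamma$.

We claim that for each fixed $p$, w.o.p., every $u\in\mathcal U_2\cup\mathcal U_3$ and every $I$ admit a set $I_0\subset I$ with $|I_0|<p$ and
$$\sum_{l\in I\setminus I_0}|\langle\pi_l,u\rangle|\le Ck/\sqrt p.\tag{6.2}$$
Let $\mathbf M_l$ be the matrix whose columns are the root messages of $X_l$ divided by $\sqrt k$. By Lemma 4.2(a), $\|\mathbf M_l^\top\mathbf M_{l'}\|\prec k^{-1/2}$ for $l\ne l'$. Let $P_l$ project onto the left singular vectors of $\mathbf M_l$ with singular values at least $k^{-0.1}$. Then $\|P_lP_{l'}\|\prec k^{-0.3}$, so $\|\sum_{l\in I}P_l\|\le2$. Viewing $\pi_l$ as a symmetric tensor, we also have $|\pi_l-P_l^{\otimes q}\pi_l|\prec k^{0.4}$.

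Each $u$ is a combination of $O(1)$ symmetrized products of unit vectors $z_1,\dots,z_q$, with coefficients $O(\sqrt k)$. For one such product put $s_l=\sum_i|P_lz_i|^2$. Its contribution to $|\langle\pi_l,u\rangle|$ is at most $Cks_l^{q/2}+k^{0.9+o(1)}$, and $\sum_{l\in I}s_l\le2q$. Since $q\ge3$, removing the largest $s_l$ gives (6.2).

Consider $\mathcal U_2$. By (1.2) and a union bound, w.o.p. $\langle A,u\rangle\le C\eta^{1/3}k$ on $\mathcal U_2$. By (4.1) and the logarithmic Sobolev inequality, $Y=\sqrt d\,\pi(x,G)_S$ satisfies $\mathbb EY^2\log(e+Y^2)\le C$. So w.o.p. each $\pi_l$ is within $C\sqrt{k/\log(1/\eta)}$ of a vector with entries bounded by $(\eta d)^{-1/2}$. Since $|u|\le C\sqrt k$ and $\sum_S|u_S|\le C\eta k\sqrt d$, we get
$$H\le Ck\Big(\eta^{1/3}+p/\sqrt{\log(1/\eta)}+p^{-1/2}\Big).$$
We choose $p$, and then $\eta$, so that this is at most $\theta k$.

Consider $\mathcal U_3$. By Lemma 4.1, w.o.p. $\max_u|\langle G-A,u\rangle|=o(k)$. Also, w.o.p. all tuples of at most $r$ sample points are balanced. Apply (6.2) with $p=r$, and Lemma 3.4(b) to the points indexed by $I_0\cup\{1\}$. With $R_l=R(X_l,y)$ we obtain
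$$\frac Hk\le\varepsilon+\theta\Big(\sum_{l\in I_0\cup\{1\}}R_l^q-1\Big)+\frac C{\sqrt r}+o(1).$$
Here $R_l^q\le(1-2\eta)R_l^2$ and $\sum R_l^2\le1+o(1)$. It remains to take $r$ large and $\varepsilon$ small. ∎

### 6.2. Real sources

**Lemma 6.2.** If all sources are real, then w.o.p. the maxima of $\langle A,u\rangle$ over $\mathcal U_1$, $\mathcal U_2$ and $\mathcal U_3$ are at most $-4\theta$, $2\theta k$ and $-\theta\eta k/2$, respectively.

*Proof.* We first treat $\mathcal U_2$ and $\mathcal U_3$. Put
$$Z=\sum_{u,I}e^{MH(u,I)},\qquad\varphi(z)=\log\big(1+e^{\lambda(z-Mz_0)}\big),\qquad\lambda=k^{-3/4},$$
where $z_0$ exceeds the bound of Lemma 6.1 by $\theta\eta k/4$. The sum has $e^{O(k)}$ terms, so $\mathbb E\varphi(\log Z)$ is negligible for isotropic sources. The function $\varphi$ is convex and increasing, with $\varphi''\le\varphi'$ and $|\varphi^{(i)}|\le C\lambda\varphi$ for $i=1,2,3$.

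*Step 1: from isotropic to linearized sources.* Let $\mathbf A=(A^\tau)$ be built from linearized sources, and let $\mathbf G$ be an independent isotropic family. We regard $\Xi=\varphi(\log Z)$ as a function of such a family and evaluate it at $\sqrt s\,\mathbf A+\sqrt{1-s}\,\mathbf G$. Lemma 4.2(a) remains valid for this family, because it only uses the flattening bounds.

The tensor $A^\tau$ is linear in the Gaussian variables of its own group. Integrating by parts in these variables gives
$$\frac{d}{ds}\mathbb E\,\Xi=\frac12\sum_{\tau,\sigma}\mathbb E\big\langle\mathcal S^{\tau\sigma}-\mathbf 1_{\tau=\sigma}I,\ \nabla_\tau\nabla_\sigma\Xi\big\rangle.\tag{6.3}$$
Here $\mathcal S^{\tau\sigma}=\Gamma^{\tau\sigma'}(\mathcal J^{\sigma\sigma'})^\top$ if $\sigma$ has a subtype $\sigma'$ with group $\mathfrak g(\tau)$, and $\mathcal S^{\tau\sigma}=0$ otherwise. We have $\|\mathcal S^{\tau\sigma}\|\prec1$. Lemma 4.3, Lemma 4.2(d) and a net give
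$$\big\langle z,(\mathcal S^{\tau\sigma}-\mathbf 1_{\tau=\sigma}I)z'\big\rangle\prec k^{-1/2}$$
uniformly over unit product vectors $z$ and $z'$.

The Hessian of $\Xi$ consists of averages of products of two gradients of $H$, and of an average of $\nabla^2H$. All their coefficients are $\prec\lambda\Xi$. By (4.2), $\nabla H$ is a sum of product vectors of total length $\prec k^{0.53}$. So the terms of the first kind contribute $\prec\lambda k^{0.56}\,\Xi$ to the integrand in (6.3).

The terms with $\nabla^2H$ involve tensors $U[\mathcal S]$. Such a tensor is obtained from some $U^\tau(X_l)$ by replacing $A^e\otimes A^{e'}$, for two distinct edges, with a matrix $\mathcal S$ that is independent of $X_l$ and has $|\mathcal S|^2\prec D$. We claim that
$$|U[\mathcal S]|\prec k.\tag{6.4}$$
Contract $\mathcal S$ with all lower messages of $e$ and $e'$, except the one through which one edge depends on the other, if there is one. By (T1), the result has norm $\prec\sqrt D$. The two edges also carry a normalizing factor $\prec1/d$.

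- If $e$ lies above $e'$, two remaining indices are contracted with a matrix of Frobenius norm $\prec\sqrt k$. The resulting vector enters $U$ through a linear map of norm $\prec\sqrt d$.
- If neither edge lies above the other, we obtain a matrix whose nuclear norm is at most $\sqrt k$ times its Frobenius norm. It enters $U$ through a bilinear map of norm $\prec\sqrt d$, by the flattening bounds.

In both cases $|U[\mathcal S]|\prec\sqrt{Dk/d}=k$. These terms therefore contribute $\prec\lambda k^{0.03}d^{-1/2}k^{3/2}\,\Xi\le C\lambda k^{0.53}\,\Xi$. By Gronwall's inequality, $\mathbb E\,\Xi$ is negligible for linearized sources.

*Step 2: from linearized to real sources.* We make the sources $s=2,\dots,N$ real, one at a time. Let $Z_-$ and $Z_+$ be the values of $Z$ before and after step $s$.

Let $Z^0$ be the sum with $\xi_s=0$ over the pairs with $s\notin I$. For $\mathcal U_3$, we drop in $Z^0$ the requirement that $y$ be far from $X_s$, and denote the indicator of that requirement by $\chi$. For $\mathcal U_2$ we put $\chi=1$. Let $\mu$ be the Gibbs measure associated with $Z^0$. It is independent of $X_s$ and of the Gaussian variables of the source $s$.

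Let $f$ and $f'$ be the contributions of the real and the linearized source $s$ to $MH$. Then
$$Z_+=Z^0\mu(\chi e^f),\qquad Z_-=Z^0\mu(\chi e^{f'})+Z',$$
where $Z'$ is the sum over the pairs with $s\in I$. The processes $f$ and $f'$ are conditionally centered and have the same covariance. By (4.3), for each pair $(u,I)$ both are $\prec\varsigma:=k^{0.515}/\sqrt d$.

By (4.2), the source $s$ changes each $\pi_l$ by a vector of length $\prec\sqrt{k/d}$. These changes contribute $\prec k^{0.03}$ to $f$. Together with Lemma 4.2(d) this gives, uniformly in $(u,I)$,
$$f-M\langle\pi_s,u\rangle\prec\sqrt k,\qquad f'\prec\sqrt k.$$

Suppose that $\chi=1$ and $f>3Mt$. Adding $s$ to $I$ gives a term of $Z'$ that exceeds the term $(u,I)$ of $Z_+$ by a factor of at least $e^{t/2}$. If $I$ already has the maximal size, we first remove an index whose bracket in (6.1) is negative. Such an index exists, because by Lemma 4.2(b) the number of nonnegative brackets is $\prec k^{0.02}$. This map is at most $(N+1)$-to-one. So w.o.p. all these terms of $Z_+$ sum to at most $Z'/4$.

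Next we use Lemma 4.2(c). On its good event, $|f|>k^{-1/4}$ has probability at most $\exp(-k^{0.15})$. For $k^{0.04}\le z\le3Mt$, only the contribution of $A$ to $f$ matters. Hence $f>z$ has probability at most
$$\exp\big(-k^{-o(1)}z\,(k/z)^{1-2/q}\big)\le\exp(-k^{0.003}z).$$
So the pairs with $|f|>k^{-1/4}$ and $f\le3Mt$ contribute negligibly to $\mu(e^f)$. The mean of $\mu(1-\chi)$ is negligible as well. Thus w.o.p.
$$Z_+\le Z^0(1+Y)+Z'/4,\qquad Z_-\ge Z^0(1+Y')+Z',$$
where $Y-\mu(f+f^2/2)\prec\varsigma^3$ and $Y'-\mu(f'+f'^2/2)\prec\varsigma^3$.

If $a/b=1+o(1)$, then the function $z\mapsto\varphi(\log(a+z/4))-\varphi(\log(b+z))$ is nonincreasing for $z\ge0$. Indeed, its derivative is nonpositive by convexity where $a+z/4\le b+z$, and by $\varphi''\le\varphi'$ elsewhere. Therefore
$$\varphi(\log Z_+)-\varphi(\log Z_-)\le\varphi\big(\log (Z^0(1+Y))\big)-\varphi\big(\log (Z^0(1+Y'))\big).$$
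Expand the right-hand side to second order in $f$ and $f'$. These terms cancel in expectation, and the remainder is $\prec\lambda\varsigma^3\varphi(\log Z_-)$. Since $N\lambda\varsigma^3\le Ck^{-0.2}$, the quantity $\mathbb E\varphi(\log Z)$ stays negligible through all the steps. Taking $I=\emptyset$, we get $\max_u\langle A+\pi_1,u\rangle\le z_0$ w.o.p.

*Step 3: the family $\mathcal U_1$.* Take $\lambda=1$ and $z_0=-9\theta/2$. Now $|u|=O(1)$, so in Step 1 the terms of the first kind are $\prec k^{-1/2}\,\Xi$. The vector $u$ is supported on the sets containing $j$. By (6.4), permutations within colours and (T1), the restriction of $U[\mathcal S]$ to these sets has length $\prec\sqrt k$. So the other terms are also $\prec k^{-1/2}\,\Xi$. In Step 2 there is a single pair, $Z'=0$, and $f,f'\prec d^{-1/2}$, so the Taylor expansion applies directly. We reach the same conclusion.

*Step 4: the first source.* Finally we make the source $1$ real. This replaces $A$ by $A+\pi_1$ and an error. By Lemma 4.2(b) and (d), the product of the error with $u$ is $\prec k^{-1/2}$ on $\mathcal U_1$, and $\prec\sqrt k$ uniformly on $\mathcal U_2$ and on all the vectors $v(y)-v(X_1)$. ∎

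It remains to make the values at the sample points exactly equal. The next lemma is proved in Appendix A.4.

**Lemma 6.3.** Let $t_1,\dots,t_N$ be polynomials of degree $O(h)$ in the sample, with $t_i\prec\sqrt k$. W.o.p. there is $B\in\mathbf R^D$ such that, uniformly in $i$, $j$, $y$ and $F$,
$$\begin{gathered}\langle B,v(X_i)\rangle=t_i,\qquad\langle B,a_j(X_i)\rangle\prec k^{-1/2},\\ \langle B,v(y)\rangle\prec\sqrt k,\qquad\langle B,b_F(y)\rangle\prec|F|k^{-1/2}.\end{gathered}$$

*Proof of Theorem 2.1(b).* Let all sources be real. By symmetry and a union bound, Lemma 6.2 holds for all $j$ and with any $X_i$ in place of $X_1$.

By symmetry again, $\mathbb E[\langle A,v(X_i)\rangle\mid X_i]$ is a constant $E$ that does not depend on $i$. Put $t_i=\langle A,v(X_i)\rangle-E$. The Efron–Stein inequality, (4.3) and (T1) give $t_i\prec\sqrt k$. With $B$ from Lemma 6.3, the function
$$\phi(y)=E-\langle A-B,v(y)\rangle$$
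belongs to $\mathcal B_q^k$ and vanishes on the sample.

If $y$ is far from every $X_i$, then $\phi(y)\ge\theta\eta k/2-o(k)>0$. Otherwise $v(y)=v(X_i^F)$ for some $i$ and $|F|\le\eta k$, and (1.1) gives $\phi(y)\ge(4\theta-2\theta-o(1))|F|$. So $\phi$ is nonnegative and nonzero, and MLE does not exist. ∎

## A. Appendix

### A.1. Proof of Lemma 3.2(b)

Here the constants depend only on $q$ and $L$. Put $A=G-\Pi^K$ and
$$\sigma=\langle A,\Pi^K\rangle=K\max_y\langle A,v(y)-v_\omega\rangle.$$
For $u\in\mathcal T_\omega^{K/2}$ we have $2\langle G,u\rangle-|u|^2\le\sigma+|\Pi^K|^2$. Hence $\mathbb E\sigma\le\Psi(K)-\Psi(K/2)$.

Fix a small $\eta>0$. By part (a), some $K$ among boundedly many powers of $2$ has $\mathbb E\sigma\le\eta^9k$. With probability at least $1/2$ we then have $\sigma\le4\eta^9k$ and, for all $l$ and $F$,
$$|\langle G,b_F(x_l)\rangle|\le C|F|(|F|/k)^{1/3},\qquad\sum_j\langle G,a_j(x_l)\rangle^4\le Ck.$$
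We show that on this event $\operatorname{dist}(A,\mathcal C_\omega)\le C\eta\sqrt k$. First,
$$\langle A,v(x_l)-v(y)\rangle\ge-C\eta^9k/K\qquad\text{for all }l,y.\tag{A.1}$$
By (1.2), $|\langle A,b_F(x_l)\rangle|\le C_1\eta|F|$ whenever $|F|\le s:=\eta^3k/K$.

Let $g_{lj}=\langle A,a_j(x_l)\rangle$ and $F_l=\{j:g_{lj}<-2C_1\eta\}$. For $F\subset F_l$ with $|F|\le s$, (1.1) and (A.1) give $\sum_{j\in F}|g_{lj}|\le C\eta^9k/K$. This forces $|F_l|\le C\eta^8k/K<s$, so we may take $F=F_l$. Since $|g_{lj}|\le CK+|\langle G,a_j(x_l)\rangle|$, we get $\sum_{j\in F_l}g_{lj}^2\le C\eta^4k$. Put
$$B=\frac1{4q}\sum_l\sum_{j\in F_l}|g_{lj}|\,a_j(x_l).$$
Then $|B|\le C\eta^2\sqrt k$, so $|\langle B,b_F(x_l)\rangle|\le C\eta^2|F|$.

For $l\ne l'$, balance shows that $\langle a_i(x_{l'}),a_j(x_l)\rangle$ is $O(k^{-2/3})$ if $i=j$ and $O(k^{-4/3})$ otherwise. Hence $\langle B,a_j(x_l)\rangle\ge|g_{lj}|\mathbf 1_{j\in F_l}-o(1)$. Using (1.1), and also (A.1) when $|F|>s$, we obtain
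$$\langle A+B,v(x_l)-v(x_l^F)\rangle\ge-C\eta|F|\qquad\text{for all }l,F.$$
The values of $\langle A+B,v(x_l)\rangle$ differ by $O(\eta^2k)$. We equalize them by adding $\sum_l\theta_lv(x_l)$ with $\theta_l=C_2\eta+O(\eta^2)$.

Given $y$, choose $l$ maximizing $R(x_l,y)^q$. If $q$ is even, change the sign of $y$ so that $R(x_l,y)\ge0$. Write $y=x_l^F$. Then
$$\sum_{l'}\langle v(x_{l'}),v(x_l)-v(y)\rangle\ge c|F|.$$
For $|F|\le c_0k$ this follows from (1.1) and (1.2). For larger $F$ it follows from $\sum_{l'}R(x_{l'},y)^q\le1-2c_0+o(1)$. Each summand is $O(|F|)$. So for large $C_2$ and small $\eta$, the vector $A+B+\sum\theta_lv(x_l)$ lies in $\mathcal C_\omega$, as required.

Thus $|\Pi|\le|\Pi^K|+C\eta\sqrt k$ with probability at least $1/2$. Both norms have variance at most $1$. By (3.2) and part (a), $\mathbb E_G|\Pi|^2\le\Psi(K)+C\eta k$. Since $\Psi$ is increasing, $K$ can be taken independent of $k$ and $\omega$. ∎

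### A.2. Proof of Lemma 3.4

Take $\pi^0$ from Lemma 3.3 with accuracy $1/L$, and put $\pi^1(x,G)=\mathbb E[\pi^0\mid x_1=x,G]$. The Hoeffding decomposition in $x_1,\dots,x_L$ gives
$$L\,\mathbb E|\pi^1|^2\le\mathbb E|\pi^0|^2,\qquad L\,\mathbb E|\nabla\pi^1|^2\le\mathbb E|\nabla\pi^0|^2.$$
It also shows that for $p\leq r$ the vector $\mathbb E[\pi^0\mid x_1,\dots,x_p,G]$ differs from $\sum_{l\le p}\pi^1(x_l,G)$ by at most $(r/L)^2\,\mathbb E|\pi^0|^2$ in mean square.

Let $\pi^2=-\rho^{-1}T_\rho\pi^1$, with $\rho=\rho(\varepsilon)$ close to $1$. The vector $G-\Pi$ lies in the convex cone $\mathcal C_{x_1}$. So do its conditional means given $x_1,\dots,x_p,G$ and their images under $\rho^{-1}T_\rho$. Therefore
$$\mathbb E\operatorname{dist}\Big(G+\sum_{l\le p}\pi^2(x_l,G),\ \mathcal C_{x_1}\Big)^2\le Cr^2k/L.\tag{A.2}$$
The expectation in (b) is nonnegative and varies by $o(k)$ over balanced tuples. So for large $L$, the polynomial $\pi^2$ satisfies (a) and (b) with $\varepsilon/2$. Along a subsequence its coefficients converge, and we replace them by their limits. It remains to secure (c) by a small correction. By sign symmetry we take $x=(1,\dots,1)$.

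For a hypertree $T$ with a root vertex and $|T|$ edges, let $Z_T(j)=d^{-|T|/2}\sum\prod_eG_e$, summed over the embeddings that send the root to $j$. Call $T$ a *branch* if its root lies in exactly one edge. For a branch $T'$,
$$Z_{T'}Z_T=Z_{T\vee T'}+n\,\mathbb EZ_{T'}^2\;Z_{T\setminus T'}+O_{L^2}(k^{-1/2}).\tag{A.3}$$
Here $\vee$ joins the roots, and $n$ is the number of branches of $T$ isomorphic to $T'$. For graphs this is the tree calculus of [12].

To prove (A.3), use the product formula for Wiener chaos [18]. In the term without contractions, the pairs of embeddings that share a non-root vertex form a fraction $O(1/k)$. Contractions of all of $T'$ with a whole branch of $T$ give the second term. In every other contraction, the contracted and the uncontracted edges of one of the trees share a non-root vertex. The corresponding flattening of its kernel is block diagonal with $k-1$ blocks of equal norm, so it has norm $O(k^{-1/2})$.

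Formula (A.3) is the Hermite recurrence. Together with (T1) it shows that the normalized branch variables $Z_i$, corresponding to branches $T_i$, are asymptotically independent standard Gaussian variables. Up to errors $O_{L^2}(k^{-1/2})$, the $Z_T$ are multiples of the Hermite polynomials in them. In the limit, the number operator of $G$ becomes $\mathcal N=\sum_i|T_i|\mathcal N_i$, where $\mathcal N_i$ is the number operator of $Z_i$. Its Dirichlet form is $\mathcal E(f)=\sum_i|T_i|\,\mathbb E(\partial_if)^2$.

Consider $g_j=\langle G+\pi^2,a_j\rangle$. The terms in which another vertex of the root edge carries a nonempty tree have variance $O(1/k)$. Hence $g_j=P(Z(j))+O_{L^2}(k^{-1/2})$ for a fixed polynomial $P$. By (A.2) and (1.2), $\mathbb EP_-^2\le Cr^2/L$. Because of $T_\rho$, we have $\|\mathcal NP\|_2\le C_\rho$, uniformly in $L$. Thus
$$\mathcal E(P_-)=-\mathbb E[P_-\,\mathcal NP]\le C_\rho\, r/\sqrt L .$$
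Approximate $\sqrt{P_++1/L}$ in the Gaussian Sobolev space $W^{1,4}$ by a polynomial $P_1$, and put $P_2=P_1^2-P$. For a good enough approximation, $\mathbb EP_2\ge0$, and $\mathbb EP_2^2+\mathcal E(P_2)$ tends to $0$ as $L\to\infty$.

Express $P_2(Z(j))$ through the $Z_T(j)$, and add $\sum_jP_2(Z(j))a_j/(4q)$ to $\pi^2$. In the coordinate $S$ we omit the trees that meet $S\setminus\{j\}$, which changes each entry by a relative error $O(k^{-1/2})$ in $L^2$. The result $\pi^*$ is a forest polynomial, and for large $L$ it satisfies (a) and (b). By (1.2),
$$\langle G+\pi^*,a_j\rangle=P_1(Z(j))^2+(q-1)\mathbb EP_2+O_{L^2}(k^{-1/2}).$$
The error has bounded degree, so (T1) gives (c). ∎

### A.3. Proof of Lemma 5.2

For each $j$, (T2) gives $\|\sum_i\tilde a_j(X_i)\tilde a_j(X_i)^\top\|\prec1$. This matrix is supported on the sets containing $j$. Hence
$$\Big\|\sum_{i,j}\tilde a_j(X_i)\tilde a_j(X_i)^\top\Big\|\prec1.\tag{A.4}$$
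Let $Y=s_1\hat v+\sqrt\varepsilon\,\tilde G$, where $\tilde G$ is an independent standard Gaussian vector. For Lipschitz $f$ we claim that
$$\operatorname{Var}f(Y)\le\mathbb E\big[\Lambda|\nabla f(Y)|^2\big],\qquad\Lambda\prec1.\tag{A.5}$$
Flipping one sign of the sample shifts $Y$ by a bounded vector $\psi_{ij}$. The resulting change of $\mathbb E_{\tilde G}f$ is the covariance of $f$ with the density of the shifted Gaussian measure. These densities have covariance matrix $(e^{\langle\psi,\psi'\rangle/\varepsilon}-1)_{\psi,\psi'}$. By (A.4) and Schur's bound for Hadamard products, its norm is $\prec1$. So the squared changes sum to $\prec\operatorname{Var}_{\tilde G}f$. The Efron–Stein and Poincaré inequalities now give (A.5).

For $s\ge s_0$, let $r$ be the difference between $Y$ and its projection onto $s\tilde{\mathcal P}$. It is a $1$-Lipschitz function of $Y$, so (A.5) applies to functions of $r$. Its law is invariant under sign changes and permutations. Put
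$$\sigma^2=\mathbb E|r|^2/D,\qquad F(r)=\max_y\langle r,\tilde v(y)\rangle.$$
Then $\sigma\le2\sqrt\varepsilon$ and $\partial_s|r|^2=-2F(r)$. We will show that
$$\mathbb EF(r)\ge c_q\,kt\sigma^2,\qquad t=\min(1/\sigma,k^{1/20}),\qquad\text{as long as }\sigma\ge k^{-3/4}.\tag{A.6}$$

This implies the lemma. By (A.6), $\sigma$ falls to $k^{-3/4}$ before $s$ has increased by $C_q\sqrt\varepsilon\,d$, and then $\mathbb E|r|=o(\sqrt d)$. By (T1), $F(z)\ge c|z|/\sqrt d$ for all $z$, so $\tilde{\mathcal P}$ contains the centered ball of radius $c/\sqrt d$. The Minkowski functional $\mathfrak p$ of $\tilde{\mathcal P}$ therefore satisfies $\mathbb E(\mathfrak p(Y)-s_0)_+\le C_q\sqrt\varepsilon\,d$. By Jensen's inequality we may replace $Y$ by $s_1\hat v$. Markov's inequality then bounds $\mathbb P(\mathfrak p(\hat v)\ge1)$ as claimed.

We prove (A.6). By (A.5), the coordinates with $|S|\le q-2$ contribute $\prec k^{q-2}$ to $\mathbb E|r|^2$. So some degree $p\in\{q-1,q\}$ contributes at least a third. Let $J$ be the first half of the coordinates, and let $x$ be uniform on $\{-1,1\}^{J^c}$. For $j\in J$ put
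$$r^j=(r_{S\cup\{j\}})_{S\subset J^c,\,|S|=p-1},\qquad z_j=\frac{c_1t}{\sqrt d}\sum_Sr^j_Sw_S(x).$$
We have $\mathbb E|r^j|^2\asymp\sigma^2d\ge c\sqrt k$. Applying (A.5) to powers of $|r^j|$, and then (T1), gives $\|z_j\|_a\le C_ac_1t\sigma$ for each fixed $a$.

Let $y_j=\sin z_j$ on $J$ and $y=x$ on $J^c$. By multilinearity,
$$F(r)\ge d^{-1/2}\sum_Sr_Se_S,\qquad e_S=\mathbb E_xw_S(y).$$
The sets disjoint from $J$ contribute nothing. Since $|\sin z-z|\le|z|^3$, the sets with $|S\cap J|=1$ contribute in expectation at least $k(cc_1t\sigma^2-Cc_1^3t^3\sigma^4)$. This is at least $2c_qkt\sigma^2$ for a small $c_1=c_1(q)$. By the Cauchy–Schwarz inequality it suffices to prove
$$\Sigma:=\sum_{|S\cap J|\ge2}\mathbb Ee_S^2=o(k\sigma^2).$$
Write $S_0=S\setminus J$. The function $e_S$ is odd in each $r^j$ with $j\in S\cap J$. So $e_S$ and its gradient have mean zero. We obtain two bounds, in which hats denote Walsh coefficients in $x$.

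*First bound.* Apply (A.5) twice. Each block of $\nabla^2e_S$ has entries $c_1^2t^2d^{-1}\hat g(S_0\triangle S'\triangle S'')$, where $g$ is, up to sign, a product of sines and cosines of the $z_j$. A nonempty set equals $S'\triangle S''$ for $O(d/k)$ pairs. So the block has squared norm at most $Ct^4d^{-1}(\hat g(S_0)^2+1/k)$.

For $|S\cap J|<q$ we sum over $S_0$ by Parseval's identity, and there are $O(d)$ choices of $S\cap J$. For $|S\cap J|=q\ge3$, the function $g$ still contains a sine, so $\mathbb E\hat g(\emptyset)^2\prec t^2/d$ by (A.5). Altogether $\Sigma\prec t^6$.

*Second bound.* Apply (A.5) once. We have
$$|\nabla_{r^j}e_S|^2\le \frac{t^2}d\sum_{S'}\hat g(S_0\triangle S')^2,\qquad g=\cos z_j\prod_{l\in S\cap J,\ l\ne j}\sin z_l.$$
If $|S\cap J|\ge3$, then $\mathbb Eg^2\le C(t\sigma)^4$. If $S\cap J=\{j,l\}$, the same holds for $g-z_l$. Each Walsh coefficient of $z_l$ occurs for $O(k^{(q-2)/2})$ pairs $(S_0,S')$. Hence $\Sigma\prec t^6k\sigma^2(\sigma^2+k^{-1/2})$.

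We use the first bound if $\sigma^2\ge k^{-1/2}$ and the second otherwise. In both cases $\Sigma\prec t^6k^{1/2}\sigma^2\le k^{0.8}\sigma^2$, which proves (A.6). ∎

### A.4. Proof of Lemma 6.3

More generally, suppose that $t_i\prec\Theta$ for a deterministic $\Theta$. Split the coordinates into $O(h)$ nearly equal parts $J$, with more parts than the degree of the $t_i$. Every monomial misses some part. So $t_i=\sum_Jt_i^J$, where $t_i^J$ does not depend on the coordinates in $J$ of any sample point and $\|t_i^J\|_2\le\|t_i\|_2$. By (T1), $t_i^J\prec\Theta$.

Let $v^J$ be the restriction of $v$ to the sets with $|S\cap J|=1$, and put
$$B^J=\sum_it_i^J\,v^J(X_i)/|v^J|^2.$$
Given the coordinates outside $J$, this is a linear function of the signs in $J$. By (A.4) its norm is $\prec\Theta/k$. Hoeffding's inequality and a union bound give, uniformly in $y$ and $F$,
$$\langle B^J,v(y)\rangle\prec\Theta,\qquad\langle B^J,b_F(y)\rangle\prec\Theta|F|/k.$$
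Conditioning also on $X_i$ and separating the $i$-th term, we get
$$\langle B^J,a_j(X_i)\rangle\prec\Theta/k,\qquad\langle B^J,v(X_i)\rangle-t_i^J\prec\Theta k^{-1/2}.$$
So $\sum_JB^J$ satisfies the required bounds and leaves residuals $\prec\Theta k^{-1/2}$, which are again polynomials of degree $O(h)$. After $4q$ repetitions the residuals are w.o.p. at most $k^{-q}$.

The same procedure, applied to the standard basis vectors with $\Theta=1$, gives vectors $B_l$ with $|\langle B_l,v(X_i)\rangle-\mathbf 1_{i=l}|\le k^{-q}$. The matrix $(\langle B_l,v(X_i)\rangle)$ thus has a bounded inverse on $\ell^\infty$. A combination of the $B_l$, whose coefficients have absolute sum $O(Nk^{-q})=o(1)$, removes the last residuals. ∎
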